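# Recovering individual indices by cumulative slicing for sparse functional data

Claude

*Autonomous unpublished manuscript*

## Summary

Inverse regression is used to estimate the span of the index functions in a multiple-index model. We ask whether it also determines the individual index functions when the model is additive in independent indices. For monotone links, the eigenfunctions of functional cumulative slicing fail to do so, whatever the weight function. We show that the directions can instead be read off the cumulative slicing mean at complex zeros of the moment generating function of the response. For generic links this gives an exact criterion for exhaustiveness and identifies the directions, the error distribution and, in the Gaussian monotone case, the links. For sparse and noisy trajectories, one univariate smoother converts any estimator of the span into estimators of the individual directions, with an additional error of order $n^{-1/2}$.

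*Some key words:* Additive index model; Coverage condition; Cumulative slicing; Entire function; Identifiability; Sparse functional data.

## 1. Introduction

A scalar response $Y$ is often related to a trajectory $X(t)$, defined on a compact interval $\mathcal T$, through a few linear projections. To keep the fit stable and give each projection its own interpretation, one may take the relationship to be additive,
$$
Y=g_1(\langle\beta_1,X\rangle)+\cdots+g_K(\langle\beta_K,X\rangle)+\epsilon . \tag{1}
$$
Here the index functions $\beta_k$ and the links $g_k$ are unknown, and $\epsilon$ is independent of $X$. James & Silverman (2005) fitted (1) within spline spaces, and Chen et al. (2011) treated it nonparametrically for densely observed curves.

When each curve is measured only a few times, the projections cannot be computed, but inverse regression remains available. It originates with Li (1991), and was extended to complete curves by Ferré & Yao (2003) and to sparse data by Jiang et al. (2014). Yao et al. (2015), building on Zhu et al. (2010), worked with
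$$
m(t,y)=E\{X(t)1(Y\le y)\},
$$
which can be estimated by pooling single measurements. These methods target $S=\operatorname{span}(\beta_1,\ldots,\beta_K)$. They recover all of $S$ under a coverage condition, which is assumed also in recent optimality theory (Chen et al., 2023; Huang et al., 2023). Exhaustiveness is usually obtained by bringing in second moments (Li & Wang, 2007).

In their numerical work, Yao et al. (2015) fitted (1) along the estimated eigenfunctions of their operator, and they interpreted these functions one at a time. Additivity, however, depends on the basis of $S$. This raises the question studied in this article: does $m$ determine the basis in which the model is additive? The eigenfunctions give uncorrelated indices, which are independent for Gaussian $X$, so we take the indices in (1) to be independent. We show that the eigenfunctions can be the wrong basis for every weight function, but that $m$ generically determines the right one.

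Earlier results on individual directions use more information. Yuan (2011) identified additive index models from the whole regression function. Balasubramanian et al. (2018) decomposed third-order moment tensors of a fully observed Gaussian predictor. They allow correlated indices, but for sparse curves such a tensor involves triples of measurements from one subject. We use only first moments of $X$ given $Y$, and our main theorem does not require normality.

Several ingredients of our approach are known. Fourier transforms in the response were used to estimate $S$ by Zhu & Zeng (2006) and Weng & Yin (2018). The factorization behind (3) below is standard in characterization problems (Kagan et al., 1973), and an assumption of no common zeros is familiar from blind channel identification (Xu et al., 1995). What appears to be new is that the poles of the transformed inverse regression separate the indices, and that such poles must exist.

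## 2. Methodology

### 2·1. Cumulative slicing in the additive model

Let $H=L^2(\mathcal T)$ and $\Sigma=E(X\otimes X)$, and write
$$
Z_k=\langle\beta_k,X\rangle,\qquad V_k=g_k(Z_k),\qquad \gamma_k=\Sigma\beta_k .
$$
Let $F$ be the distribution function of $Y$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

*Assumption* 1. The process $X$ has mean zero, $\sup_tE\{X^4(t)\}<\infty$, and $\Sigma$ is injective.

*Assumption* 2. The $Z_k$ are independent with unit variance, $E(e^{c|Z_k|})<\infty$ for some $c>0$, and $E(X\mid Z_1,\ldots,Z_K)=\sum_kZ_k\gamma_k$.

The last requirement is the usual linearity condition. For Gaussian $X$, Assumption 2 says only that $\langle\beta_j,\gamma_k\rangle=\delta_{jk}$.

*Assumption* 3. Each $V_k$ is nondegenerate, is bounded above or bounded below, and satisfies $E\{\exp(cV_k^2)\}<\infty$ for some $c>0$.

This covers bounded links, such as the sine and arctangent, and for Gaussian indices also links such as $\max(u,0)$ and $\log(1+e^u)$. No smoothness is needed.

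For a bounded positive weight $w$, the operator of Yao et al. (2015) is $\Lambda=\int m(\cdot,y)\otimes m(\cdot,y)w(y)\,dF(y)$. With $a_k(y)=E\{Z_k1(Y\le y)\}$, Assumption 2 gives $m(\cdot,y)=\sum_ka_k(y)\gamma_k$, so that
$$
\Lambda=\sum_{j,k}M_{jk}\,\gamma_j\otimes\gamma_k,\qquad M_{jk}=\int a_ja_kw\,dF. \tag{2}
$$
Thus $\Sigma^{-1}\Lambda$ acts on $S$ through the matrix $M$.

**Proposition 1.** *Suppose that Assumptions 1–3 hold, $K\ge2$, $X$ is Gaussian, the links are monotone and $\epsilon$ has an everywhere positive density. Then, for every $w$, no $\beta_k$ is an eigenfunction of $\Sigma^{-1}\Lambda$. If $b_1,\ldots,b_K\in S$ are eigenfunctions with $\langle b_j,\Sigma b_k\rangle=\delta_{jk}$, then*
$$
\inf_{f_1,\ldots,f_K\in L^2(\Phi)}E\Big\{\sum_kg_k(Z_k)-\sum_kf_k(\langle b_k,X\rangle)\Big\}^2>0 .
$$

An additive fit along the eigenfunctions therefore has a bias that persists with unlimited, completely observed data.

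### 2·2. Identification of the directions and links

Define the entire functions $L_k(z)=E(e^{zV_k})$ and $A_k(z)=E(Z_ke^{zV_k})$, and put $\psi_k=A_k/L_k$. For imaginary $z$ near zero, independence gives
$$
\Psi(z)=\frac{\int e^{zy}\,m(\cdot,dy)}{\int e^{zy}\,dF(y)}=\frac{E(Xe^{zY})}{E(e^{zY})}=\sum_{k=1}^K\psi_k(z)\gamma_k . \tag{3}
$$
The error distribution has cancelled. Hence, without any condition on $\epsilon$, the function $\Psi$ has a unique meromorphic extension to $\mathbb C$, which is determined by $(F,m)$. On the real and imaginary axes the terms in (3) are typically mixed. Near a zero of $L_k$, only the $k$th term can be unbounded, provided the following holds.

*Assumption* 4. For $j\ne k$, the functions $L_j$ and $L_k$ have no common zero.

Call the $k$th index *visible* if $E(Z_k\mid V_k)$ is not almost surely zero. This means that inverse regression would detect it if it were the only index in the model. It holds whenever $\operatorname{cov}(Z_k,V_k)\neq0$, and so for every monotone link.

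**Theorem 1.** *Suppose that Assumptions 1–4 hold.*

(i) *At each pole of $\Psi$, the principal part is a scalar function times a single $\gamma_k$. The function $\gamma_k$ arises from some pole if and only if the $k$th index is visible.*

(ii) *For every $w$, $\operatorname{range}(\Lambda)=\operatorname{span}\{\gamma_k:\text{the $k$th index is visible}\}$.*

(iii) *Among such models with all indices visible, $(\Sigma,F,m)$ determines $K$ and determines $\beta_1,\ldots,\beta_K$ up to order and sign.*

The difficulty lies in the existence of a pole. It is not enough that $L_k$ has zeros, since $A_k$ might vanish at all of them. Lemma A1 shows that this forces $A_k\equiv0$. Part (ii) reduces the coverage condition to $K$ univariate conditions, and it extends to correlated indices as follows.

**Corollary 1.** *Let $X$ be Gaussian and satisfy Assumption 1, and let the $Z_k$ have unit variances and a nonsingular correlation matrix $\Omega$. Fix the law of $\epsilon$, and fix links for which Assumptions 3 and 4 hold and all indices are visible. Then $\Lambda$ has rank $K$ for Lebesgue-almost every $\Omega$.*

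If no zero is cancelled, the poles carry much more information.

*Assumption* 5. For each $k$, the functions $A_k$ and $L_k$ have no common zero.

**Theorem 2.** *Under Assumptions 1–5 all indices are visible. Among such models, $(F,m)$ determines the laws of $V_1,\ldots,V_K$ up to order and translation, and the law of $\epsilon$ up to translation. Among those with Gaussian $X$ and monotone links, $(\Sigma,F,m)$ determines every component $g_k(\langle\beta_k,\cdot\rangle)$ almost surely, up to order and additive constants.*

Although inverse regression is called link-free, it thus contains the links. Moreover, $F$ and $m$ are determined by one noisy measurement per curve. Such a design therefore identifies the law of the error that would remain if the curves were observed completely.

Assumptions 4 and 5 exclude only exceptional links.

**Proposition 2.** (i) *For links satisfying Assumption 3, the rescaled links $\theta_kg_k$ satisfy Assumption 4 for all $(\theta_1,\ldots,\theta_K)$ outside a countable union of hyperplanes.*

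(ii) *Let $Z_k$ be standard normal and $r\ge1$. Let $\mathcal G$ be the set of bounded nondecreasing functions with $r$ bounded continuous derivatives, with the $C^r$ norm. Then $A_k$ and $L_k$ have no common zero for all $g_k$ in a dense $G_\delta$ subset of $\mathcal G$.*

### 2·3. Estimation for sparse functional data

We observe $Y_i$ and $U_{ij}=X_i(T_{ij})+\varepsilon_{ij}$ for $i=1,\ldots,n$ and $j=1,\ldots,N_i$. Let $\ell_{ij}(t)$ be the local linear weights for the pooled times, with kernel $K_1$ and bandwidth $h$ (Fan & Gijbels, 1996). The estimators of Yao et al. (2015) are
$$
\hat m(t,y)=\sum_{i,j}\ell_{ij}(t)U_{ij}1(Y_i\le y),\qquad \hat\Lambda=\frac1n\sum_i\hat m(\cdot,Y_i)\otimes\hat m(\cdot,Y_i)w(Y_i).
$$
Substituting $\hat m$ and the empirical distribution function into (3) gives $\hat\Psi=\hat A/\hat L$, where
$$
\hat A(t,z)=\sum_{i,j}\ell_{ij}(t)U_{ij}e^{zY_i},\qquad \hat L(z)=\frac1n\sum_ie^{zY_i}.
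$$

Put $\tau_n=1/\log n$, and let $\hat K$ be the number of eigenvalues of $\hat\Lambda$ exceeding $\tau_n$. For a zero $\xi$ of $\hat L$, let $\nu(\xi)$ be the number of zeros within distance $\tau_n$ of $\xi$, counted with multiplicity, and set
$$
\hat c_{\xi,j}=\sum_{|\xi'-\xi|\le\tau_n}\operatorname*{Res}_{z=\xi'}\,z^j\hat\Psi(z)\qquad(j=0,\ldots,\nu(\xi)-1). \tag{4}
$$
If $\nu(\xi)=1$, this is $\hat A(\cdot,\xi)/\hat L'(\xi)$, a scatterplot smooth of $U_{ij}e^{\xi Y_i}$ against $T_{ij}$. The sum in (4) allows for multiple zeros, which split in the sample.

Go through the zeros in order of increasing modulus, and examine the real and imaginary parts of the functions (4) one at a time. Retain a function if its distance from the span of those already retained exceeds $\tau_n$. Stop when $\hat K$ functions $\hat\gamma_1,\ldots,\hat\gamma_{\hat K}$ have been retained.

Finally, let $\hat S$ be any estimator of $S$, possibly computed from the same data. Since $\langle\beta_k,\gamma_j\rangle=0$ for $j\neq k$, define $\hat\beta_k$ as a unit vector in $\hat S$ orthogonal to every $\hat\gamma_j$ with $j\ne k$. If any step cannot be completed, the estimators are defined arbitrarily.

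## 3. Asymptotic properties

Conditions on the design and the smoother are collected in the Appendix. Let $P$ and $\hat P$ be the orthogonal projections onto $S$ and $\hat S$, and write $\delta_n=(nh)^{-1/2}+h^2$.

**Theorem 3.** *Suppose that Assumptions 1–4 and A1–A3 hold and that all indices are visible. Then $\operatorname{pr}(\hat K=K)\to1$ and, after relabelling and changes of sign,*
$$
\left\|\frac{\hat\gamma_k}{\|\hat\gamma_k\|}-\frac{\gamma_k}{\|\gamma_k\|}\right\|=O_p(\delta_n)\qquad(k=1,\ldots,K). \tag{5}
$$
*If $\|\hat P-P\|=O_p(r_n)$ with $r_n\to0$, then also*
$$
\left\|\hat\beta_k-\frac{\beta_k}{\|\beta_k\|}\right\|=O_p(r_n+n^{-1/2}+h^2)\qquad(k=1,\ldots,K). \tag{6}
$$

For $h\asymp n^{-1/5}$, the rate in (5) is the univariate rate $n^{-2/5}$, and it holds even if every $N_i=1$. Repeated measurements are needed only to construct $\hat S$.

For $h\asymp n^{-1/4}$, the rate in (6) is $r_n+n^{-1/2}$. Conversely, estimators of the directions yield an estimator of their span with the same rate. The two problems therefore admit the same rates down to $n^{-1/2}$. In particular, the rate for $S$ in Theorem 3 of Yao et al. (2015), and any improvement on it, carries over to each additive direction.

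## 4. Examples and limitations

Throughout this section $X$ is Gaussian and $K=2$. For $g_k(u)=\theta_k1(u>0)$ we have $\psi_k(z)=(2/\pi)^{1/2}\tanh(\theta_kz/2)$, with poles at the odd multiples of $\mathrm i\pi/\theta_k$. If $(\theta_1,\theta_2)=(1,2)$ and $\epsilon\sim N(0,\sigma^2)$, then
$$
E\{X\cos(\pi Y)\}=-(2/\pi)^{1/2}e^{-\pi^2\sigma^2/2}\gamma_1,\qquad
E\{X\cos(\pi Y/2)\}=-(2\pi)^{-1/2}e^{-\pi^2\sigma^2/8}\gamma_2 .
$$
Each transformation of $Y$ isolates one direction exactly. In contrast, for $\sigma=0$ and $w\equiv1$, the matrix $M$ is proportional to $\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$, so the eigenfunctions are rotated from the true directions through the angle $\pi/8$.

Neither the one-sided bound nor the tail condition in Assumption 3 can be omitted. Take $g_1=g_2$ nondecreasing, with $V_k$ normal in the first case and Poisson in the second. The $L_k$ have no zeros, so Assumption 4 holds, and both indices are visible. Yet $\psi_1=\psi_2$, and $\Lambda$ has rank one.

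Assumption 4 cannot be weakened to the links being different. Let $q=\Phi^{-1}(3/4)$, $g_1(u)=1(u>-q)+1(u>q)$ and $g_2(u)=1(u>0)$. Then $L_1=L_2^2$ and both $\psi_k$ are multiples of $\tanh(z/2)$, so the rank is again one.

Independence is not needed for generic coverage, by Corollary 1, but it cannot be dropped from Theorem 1(iii).

**Proposition 3.** *Within a fixed two-dimensional space $S$, there is a nonempty open set of pairs $(\beta_1,\beta_2)$, giving correlated indices of unit variance, with the following property. For each pair there are links satisfying Assumptions 3 and 4, with both indices visible, such that all the resulting models have the same $(\Sigma,F,m)$.*

Theorem 3 concerns a fixed model. Its constants can be large when the first informative pole is far from the origin or the error variance is large, as the first example indicates. We have not studied finite-sample tuning, and we claim no rate for estimating the links.

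## Appendix

### Regularity conditions and auxiliary lemmas

*Assumption* A1. The $N_i$ are independent and identically distributed, positive and bounded. The $T_{ij}$ are independent with a common density bounded away from zero and infinity on $\mathcal T$. The $\varepsilon_{ij}$ are independent and identically distributed with mean zero and finite variance. These three collections and the independent copies $(X_i,Y_i)$ of $(X,Y)$ are mutually independent.

*Assumption* A2. Each $\gamma_k$ is twice continuously differentiable, and $E(e^{x\epsilon})<\infty$ for all real $x$.

*Assumption* A3. The kernel $K_1$ is a symmetric Lipschitz density supported on $[-1,1]$, and $h\asymp n^{-\kappa}$ with $0<\kappa<1/2$.

We use the following classical facts; see Boas (1954, Chs 1 and 6) and Koosis (1988, Ch. III). In each, $f$ is analytic in the stated region and continuous on its closure.

(a) If $|f|\le B$ on the boundary of a sector of opening $\vartheta$, and $\log^+|f(z)|=O(1+|z|^\alpha)$ in the sector with $\alpha<\pi/\vartheta$, then $|f|\le B$ in the sector.

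(b) If $f\not\equiv0$ is bounded in the upper half-plane, then $\int_{\mathbb R}\big|\log|f(t)|\big|(1+t^2)^{-1}dt<\infty$.

(c) If $\log^+|f(z)|=o(|z|)$ in the upper half-plane and $\int_{\mathbb R}\log^+|f(t)|(1+t^2)^{-1}dt<\infty$, then $\log|f|$ is at most the Poisson integral of the boundary values of $\log^+|f|$.

(d) An entire function of zero exponential type that is bounded on the real line is constant.

The letter $C$ denotes a generic constant.

**Lemma A1.** *Let $E(W)=0$, and let $E(e^{c|W|})$ and $E\{\exp(cV^2)\}$ be finite for some $c>0$. Suppose that $V$ is bounded above or below. Put $A(z)=E(We^{zV})$ and $L(z)=E(e^{zV})$. If $\psi=A/L$ has no pole, then $E(W\mid V)=0$ almost surely.*

*Proof.* After reflecting and translating $V$, we may assume that its essential infimum is zero. Write $z=x+\mathrm iy$.

*Step* 1: *the real axis.* The tail condition and the Cauchy–Schwarz inequality give
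$$
\log^+|A(z)|+\log^+|L(z)|\le C(1+x^2). \tag{A1}
$$
The number $\psi(x)$ is the mean of $W$ under the law tilted by $e^{xV}$. The inequalities of Jensen and Cauchy–Schwarz therefore give
$$
e^{c|\psi(x)|/2}\le\{E(e^{c|W|})\}^{1/2}L(2x)^{1/2}/L(x).
$$
For $x\ge0$ we have $L(x)\ge1$. For $x\le0$ we have $L(2x)\le1$ and $L(x)\ge e^{\eta x}\operatorname{pr}(V\le\eta)$ for every $\eta>0$. Hence
$$
\psi(x)=O(x^2)\quad(x\to+\infty),\qquad\psi(x)=o(|x|)\quad(x\to-\infty). \tag{A2}
$$

*Step* 2: *a bound in the plane.* Since $|L|\le1$ in the left half-plane, (b) shows that $\lambda(y)=-\log|L(\mathrm iy)|\ge0$ satisfies
$$
\int_{\mathbb R}\frac{\lambda(y)}{1+y^2}\,dy<\infty . \tag{A3}
$$
Fix $z$, and put $d=1+|y|^{2/3}$ and $\rho=d+|x|$. By (A3), the average of $\lambda$ over $[y-d,y+d]$ is at most $C(1+y^2)/d\le C\rho^2$. Choose $y'$ in this interval with $\lambda(y')\le C\rho^2$, and consider the circle of radius $2\rho$ about $\mathrm iy'$.

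On this circle, $\log^+|A|$ and $\log^+|L|$ are at most $C\rho^2$ by (A1). The mean of $\log|L|$ is at least $-\lambda(y')$ by subharmonicity. Thus the means of $\log^+|1/L|$ and of $\log^+|\psi|$ are at most $C\rho^2$. As $\psi$ is entire, $\log^+|\psi|$ is subharmonic, and its value at $z$ is at most three times its mean on the circle because $|z-\mathrm iy'|\le\rho$. For some $C_1>0$ it follows that
$$
\log^+|\psi(z)|\le C_1(1+x^2+|y|^{4/3}). \tag{A4}
$$

*Step* 3: *removal of the term $x^2$.* In the first quadrant let
$$
G(z)=\psi(z)\exp\{-2C_1(e^{-\mathrm i\pi/4}z)^{4/3}\}.
$$
There $\operatorname{Re}\{(e^{-\mathrm i\pi/4}z)^{4/3}\}\ge|z|^{4/3}/2$, so (A4) gives $\log|G(z)|\le C_1(1+x^2)$. By (A2), $|G|$ is bounded on the positive real axis by some $B\ge e^{C_1}$.

For $\eta>0$, the function $G(z)e^{\mathrm i\eta z^2}$ has modulus $|G(z)|e^{-2\eta xy}$. This is at most $B$ on the positive real axis and wherever $2\eta y\ge C_1x$. The rest of the quadrant is a sector of opening less than $\pi/2$, so (a) with $\alpha=2$ gives the same bound there. Letting $\eta\to0$ shows that $|G|\le B$.

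We used only (A4) and polynomial growth on the real axis, so the argument applies in every quadrant. Hence
$$
\log^+|\psi(z)|\le C(1+|z|^{4/3})\qquad(z\in\mathbb C). \tag{A5}
$$

*Step* 4: *zero exponential type.* For $t>0$ let $u(t)=\log^+|\psi(t)|+\log^+|\psi(\mathrm it)|$. Then $u(t)\le C\log(2+t)+\lambda(t)$, so $u(t)/(1+t^2)$ is integrable. By (A5), fact (c) applies to $\psi(z^{1/2})$. Evaluated at $\mathrm ir^2$, it gives
$$
\frac{\log|\psi(re^{\mathrm i\pi/4})|}{r}\le\frac2\pi\int_0^\infty\frac{rt(1+t^2)}{r^4+t^4}\,\frac{u(t)}{1+t^2}\,dt .
$$
For $r\ge1$ the first fraction in the integrand is at most 2, and it tends to zero as $r\to\infty$. By dominated convergence, $\log^+|\psi|=o(r)$ along this diagonal, and likewise along the other three.

For $\eta>0$ and $j=0,\ldots,3$, apply (a) with $\alpha=4/3$ to $\psi(\mathrm i^jz)e^{-\eta z}$ in the sector $|\arg z|\le\pi/4$. This gives $|\psi(z)|\le C_\eta e^{\eta|z|}$ on $\mathbb C$.

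Finally, (A2) and (d) show that $\{\psi(z)-\psi(0)-\psi'(0)z\}/z^2$ is constant. Thus $\psi$ is a polynomial, and the second part of (A2) forces $\psi\equiv\psi(0)=0$. Then $A\equiv0$, and uniqueness of Fourier transforms gives $E(W\mid V)=0$. □

**Lemma A2.** *Let $W$ be integrable and $a(y)=E\{W1(Y\le y)\}$. If $a=0$ almost everywhere with respect to $F$, then $E(W\mid Y)=0$ almost surely.*

*Proof.* Put $\mu(v)=E(W\mid Y=v)$, so that $a(v-)=a(v)-\mu(v)\operatorname{pr}(Y=v)$. Integration by parts gives, for every $y$,
$$
a(y)^2=\int_{(-\infty,y]}\{a(v)+a(v-)\}\mu(v)\,dF(v)=-\int_{(-\infty,y]}\mu(v)^2\operatorname{pr}(Y=v)\,dF(v)\le0 .
$$
Hence $a\equiv0$, and the signed measure $\mu\,dF$ vanishes. □

**Lemma A3.** *Suppose that Assumptions 1–3 and A1–A3 hold, and let $L_Y(z)=E(e^{zY})$ and $A_Y(z)=E(Xe^{zY})$. For every $R>0$ and $b\in H$, uniformly in $|z|\le R$,*
$$
|\hat L-L_Y|=O_p(n^{-1/2}),\quad\|\hat A-A_Y\|=O_p(\delta_n),\quad|\langle b,\hat A-A_Y\rangle|=O_p(n^{-1/2}+h^2).
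$$
*Moreover, $\|\hat\Lambda-\Lambda\|=O_p(\delta_n)$.*

*Proof.* The empirical distribution function of the pooled times has uniform error $O_p(n^{-1/2})=o_p(h)$. By integration by parts, the normalized local linear moment matrices are uniformly within $o_p(1)$ of their means, whose eigenvalues are bounded away from zero. So, on a design event of probability tending to one, every interval of length $2h$ contains at most $Cnh$ times, the weights reproduce linear functions, and
$$
|\ell_{ij}(t)|\le C(nh)^{-1}1(|T_{ij}-t|\le h).
$$
On this event, using the Cauchy–Schwarz inequality for the second bound,
$$
\sum_{i,j}\|\ell_{ij}\|^2\le\frac C{nh},\qquad\sum_{i,j}\langle b,\ell_{ij}\rangle^2\le\frac{Ch}{(nh)^2}\sum_{i,j}\int_{|t-T_{ij}|\le h}b^2(t)\,dt\le\frac{C\|b\|^2}n. \tag{A6}
$$

Condition on such a design. Since $A_Y(z)=\sum_kE(Z_ke^{zY})\gamma_k$, the bias of $\hat A$ is $O(h^2)$, uniformly in $t$ and $|z|\le R+1$. The variables $U_{ij}e^{zY_i}$ have uniformly bounded variances and form independent groups of bounded size. Hence (A6) gives the stated orders for $\hat A$ in root mean square, uniformly over $|z|=R+1$. The corresponding bound for the sample mean $\hat L$ is immediate. Cauchy's formula bounds each supremum over $|z|\le R$ by a constant times the average over $|z|=R+1$, which proves the first three assertions.

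The last assertion is a version of Theorem 2 of Yao et al. (2015). The argument above bounds the conditional mean of $\|\hat m(\cdot,y)-m(\cdot,y)\|^2$ by $C\delta_n^2$, uniformly in $y$. The terms from subject $i$ contribute at most $C(nh)^{-2}$ in mean square, and the other terms are independent of $Y_i$. Hence $n^{-1}\sum_i\|\hat m(\cdot,Y_i)-m(\cdot,Y_i)\|^2=O_p(\delta_n^2)$. Replacing $\hat m$ by $m$ therefore changes $\hat\Lambda$ by $O_p(\delta_n)$, and leaves a sample mean with error $O_p(n^{-1/2})$. □

### Proofs of the theorems and propositions

*Proof of Proposition* 1. Change signs so that all links are nondecreasing. The function $u\mapsto\operatorname{pr}(Y\le y\mid Z_k=u)$ is a strictly decreasing function of $g_k(u)$, so it is nonincreasing and not almost everywhere constant. Its covariance with $Z_k$, which is $a_k(y)$, is therefore negative for every $y$. By (2), every entry of $M$ is positive, and no coordinate vector $e_k$ is an eigenvector of $M$.

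Write $\langle b_l,X\rangle=o_l^{\mathrm T}Z$, where $Z=(Z_1,\ldots,Z_K)^{\mathrm T}$ and the $o_l$ are orthonormal eigenvectors of $M$. These variables are independent, so their additive functions form a closed subspace of $L^2$. If the infimum were zero, we would have $\sum_kg_k(Z_k)=\sum_lf_l(o_l^{\mathrm T}Z)$ for some $f_l$. Multiply by $\exp(x^{\mathrm T}Z-\|x\|^2/2)$, take expectations and compare terms of degree $r$ in $x$. This gives
$$
\sum_kc_{kr}x_k^r=\sum_ld_{lr}(o_l^{\mathrm T}x)^r,
$$
where $c_{kr}$ and $d_{lr}$ are the Hermite coefficients of $g_k$ and $f_l$. A nonconstant monotone function bounded on one side is not a polynomial, so $c_{1r}\ne0$ for some $r\ge3$. Taking Hessians at $x=e_1$ shows that $e_1e_1^{\mathrm T}$ is diagonal in the basis $o_1,\ldots,o_K$. Then $e_1=\pm o_l$ for some $l$, a contradiction. □

*Proof of Theorem* 1. At a pole $\zeta$ of $\Psi$, some $L_k$ vanishes. By Assumption 4, every $\psi_j$ with $j\ne k$ is analytic at $\zeta$. The principal part of $\Psi$ is thus that of $\psi_k$ times $\gamma_k$. If the $k$th index is visible, $\psi_k$ has a pole by Lemma A1; otherwise $\psi_k\equiv0$. This proves (i).

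If the $k$th index is not visible, independence gives $E(Z_k\mid V_1,\ldots,V_K,\epsilon)=0$, and so $a_k\equiv0$. Suppose next that $c^{\mathrm T}Mc=0$ for some $c\in\mathbb R^K$. By Lemma A2, $E(c^{\mathrm T}Z\mid Y)=0$. Hence $\sum_kc_k\psi_k$ vanishes on a segment of the imaginary axis, and so identically. Each visible index has a pole that no other index shares, so its coefficient $c_k$ is zero. Thus $M$ is positive definite on the visible coordinates and zero elsewhere. Since the $\gamma_k$ are linearly independent, (2) gives (ii).

For (iii), the pair $(F,m)$ determines $\Psi$, and hence by (i) the set of lines $\mathbb R\gamma_k$. Injectivity of $\Sigma$ determines the lines $\mathbb R\beta_k$, and $\langle\beta_k,\Sigma\beta_k\rangle=1$ fixes the scale. □

*Proof of Corollary* 1. When $\Omega=I$, the $\psi_k$ are linearly independent on every segment of the imaginary axis. We can therefore choose small real $s_1,\ldots,s_K$ such that $D(\Omega)=\det\{E(Z_ke^{\mathrm is_jY})\}_{j,k}$ is nonzero at $\Omega=I$. Each entry is the integral of a fixed function of at most linear growth against the $N(0,\Omega)$ density. So $D$ is real-analytic on the convex set of nonsingular correlation matrices, and is nonzero almost everywhere.

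Where $D(\Omega)\neq0$, no $c\ne0$ satisfies $E(c^{\mathrm T}Z\mid Y)=0$, and $M$ is positive definite by Lemma A2. The representation (2) now holds with $\Omega^{-1}M\Omega^{-1}$ as the coefficient matrix of $\Lambda$, so $\Lambda$ has rank $K$. □

*Proof of Theorem* 2. Suppose that $L$ and $\tilde L$ are moment generating functions of variables satisfying the conditions on $V$ in Lemma A1, and that they have the same zeros with the same multiplicities. Both have order at most two by (A1). Hadamard's factorization theorem gives $\tilde L(z)=L(z)\exp(az+bz^2)$, where $a$ and $b$ are real because both functions are positive on the real line. Both satisfy (A3), so $b=0$. The two laws therefore differ by a translation.

Comparison with $\tilde L\equiv1$ shows that $L_k$ has a zero, since $V_k$ is nondegenerate. By Assumption 5, $A_k\not\equiv0$, so every index is visible. The same assumption shows that the poles of $\Psi$ in the direction $\gamma_k$, with their orders, are exactly the zeros of $L_k$ with their multiplicities. They determine the law of $V_k$ up to translation. The characteristic function of $\epsilon$ equals $E(e^{\mathrm isY})/\prod_kL_k(\mathrm is)$ outside a discrete set, and is determined there by continuity.

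For monotone links, choose the sign of $\beta_k$ so that $g_k$ is nondecreasing. This sign is identified by $\langle\beta_k,\Psi'(0)\rangle=\operatorname{cov}(Z_k,V_k)>0$. If $Q_k$ is the quantile function of $V_k$, then $g_k=Q_k\circ\Phi$ almost everywhere. □

*Proof of Proposition* 2. Discard the hyperplanes $\theta_k=0$. A common zero of $L_j(\theta_jz)$ and $L_k(\theta_kz)$ then requires $\theta_j/\theta_k$ to be the ratio of a zero of $L_j$ to a zero of $L_k$. There are countably many such ratios, which proves (i).

For (ii), drop the subscript $k$. Let $\mathcal G_R$ consist of the $g\in\mathcal G$ for which $A$ and $L$ have no common zero in $|z|\le R$. This set is open and $\mathcal G$ is complete, so by Baire's theorem it suffices to show that $\mathcal G_R$ is dense. Given $g$, add a small positive multiple of $\Phi$, chosen so that $g'$ is positive everywhere and is not a rational function.

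Let $\zeta$ be one of the finitely many zeros of $L$ in the disc; it is not real. The derivative of $\{L(\zeta),A(\zeta)\}$ with respect to $g$, in the direction of a real function $f\in C_c^\infty$, is $\zeta E\{f(Z)e^{\zeta g(Z)}(1,Z)\}$. If this real-linear map were not onto $\mathbb C^2$, there would be complex $(a,b)\ne(0,0)$ with $\operatorname{Re}\{(a+bu)e^{\zeta g(u)}\}=0$ for all real $u$. Differentiating the argument of $(a+bu)e^{\zeta g(u)}$ would give
$$
\operatorname{Im}(\zeta)\,g'(u)=-\operatorname{Im}\{b/(a+bu)\}
$$
except at one point at most. Then $g'$ would be rational, contrary to its choice.

We can thus choose $f_1,\ldots,f_p\in C_c^\infty$ such that, for $g_\theta=g+\sum_j\theta_jf_j$, the map $(z,\theta)\mapsto(L,A)\in\mathbb R^4$ is a submersion near every $(\zeta,0)$. Its zero set there is empty or a manifold of dimension $p-2$, whose projection onto $\theta\in\mathbb R^p$ is a null set. For small $\theta$, we have $g_\theta\in\mathcal G$, and all zeros of the perturbed $L$ in the disc are near the points $\zeta$. Hence $g_\theta\in\mathcal G_R$ for almost every small $\theta$. □

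*Proof of Theorem* 3. By Theorem 1(ii), $\Lambda$ has rank $K$. Since $\delta_n=o(\tau_n)$ and $\tau_n\to0$, Lemma A3 gives $\operatorname{pr}(\hat K=K)\to1$.

Under Assumption A2, $\Psi=A_Y/L_Y$ on $\mathbb C$. By Theorem 1(i), we can choose $R$ such that $|z|<R$ contains a pole of every $\psi_k$ and $L_Y$ has no zero on $|z|=R$. Let $\zeta_1,\ldots,\zeta_q$ be the distinct zeros of $L_Y$ in this disc, with multiplicities $\nu_1,\ldots,\nu_q$. Surround them by small fixed circles $\Gamma_l$ that bound disjoint discs inside it.

At points of $|z|\le R$ whose distance from every $\zeta_l$ is at least $\tau_n/2$, the modulus of $L_Y$ is at least a constant times a fixed power of $\tau_n$. Apply Lemma A3 and Rouché's theorem. With probability tending to one, $\hat L$ has exactly $\nu_l$ zeros within $\tau_n/2$ of $\zeta_l$, and no others in $|z|\le R$. For any zero $\xi$ in the $l$th cluster and large $n$, the sum in (4) runs over precisely that cluster. Therefore
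$$
\hat c_{\xi,j}=\frac1{2\pi\mathrm i}\oint_{\Gamma_l}z^j\hat\Psi(z)\,dz\qquad(j=0,\ldots,\nu_l-1).
$$
Let $c_{lj}$ be the same integral with $\Psi$ in place of $\hat\Psi$. Since $L_Y$ is bounded away from zero on $\Gamma_l$ and $P$ has finite rank, Lemma A3 gives
$$
\|\hat c_{\xi,j}-c_{lj}\|=O_p(\delta_n),\qquad\|P(\hat c_{\xi,j}-c_{lj})\|=O_p(n^{-1/2}+h^2). \tag{A7}
$$

By Theorem 1(i), the real and imaginary parts of $c_{lj}$ are real multiples, possibly zero, of a single $\gamma_k$. A pole at $\zeta_l$ has order at most $\nu_l$, so it makes some $c_{lj}$ with $j<\nu_l$ nonzero. Hence every $\gamma_k$ occurs with a nonzero multiple among these finitely many limits.

Suppose inductively that the functions retained so far approximate nonzero multiples of distinct $\gamma_k$. If the limit of the next candidate is zero or has a direction already found, its distance from their span is $O_p(\delta_n)=o_p(\tau_n)$, and it is discarded. Otherwise the distance is bounded away from zero, by linear independence, and it is retained. With probability tending to one, the procedure thus retains exactly one function for each $k$. Denote the corresponding limit by $\gamma_k^*$; it belongs to a fixed finite set of nonzero multiples of $\gamma_k$. Now (5) follows from (A7).

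For (6), the second bound in (A7) gives
$$
\hat P\hat\gamma_k-P\gamma_k^*=(\hat P-P)\hat\gamma_k+P(\hat\gamma_k-\gamma_k^*)=O_p(r_n+n^{-1/2}+h^2).
$$
Since $\langle\beta_j,P\gamma_k\rangle=\delta_{jk}$, the $P\gamma_k^*$ form a basis of $S$. Up to sign, $\beta_k/\|\beta_k\|$ is the normalized residual of $P\gamma_k^*$ after projection onto the other members of this basis. With probability tending to one, $\dim\hat S=K$ and $\hat\beta_k$ is obtained in the same way from the $\hat P\hat\gamma_j$. This operation is locally Lipschitz at linearly independent $K$-tuples, which proves (6). □

*Proof of Proposition* 3. Let $G\sim N(0,I_2)$ consist of the projections of $X$ on a $\Sigma$-orthonormal basis of $S$. Write $Z_k=u_k^{\mathrm T}G$ for unit vectors $u_k$ with $\rho=u_1^{\mathrm T}u_2\in(0,1)$. Take $V_1=1(Z_1\in B)$ and $V_2=1(Z_2>c)$, and fix the law of $\epsilon$. Every function of $V_1+V_2$ is a linear combination of $1$, $V_1+V_2$ and $V_1V_2$. Hence $(F,m)$ is determined by the six numbers
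$$
E\{(1,G^{\mathrm T})(V_1+V_2)\},\qquad E\{(1,G^{\mathrm T})V_1V_2\}. \tag{A8}
$$

Put $s=(1-\rho^2)^{1/2}$, $W=(Z_2-\rho Z_1)/s$ and $d(u)=(\rho u-c)/s$. In the orthonormal coordinates $(Z_1,W)$, the first three numbers in (A8) are
$$
E(V_1)+1-\Phi(c),\qquad E(Z_1V_1)+\rho\varphi(c),\qquad s\varphi(c).
$$
The other three are the last three components of $E\{V_1\chi(Z_1)\}$, where
$$
\chi(u)=\big[1,\ u,\ \Phi\{d(u)\},\ u\Phi\{d(u)\},\ \varphi\{d(u)\}\big]^{\mathrm T}.
$$
The components of $\chi$ are linearly independent, as one sees by letting $u\to-\infty$ and then $u\to+\infty$. Being analytic, they are also linearly independent on $[-1,1]$. By Lyapunov's convexity theorem (Dvoretzky et al., 1951), for every measurable $p$ with values in $[0,1]$ there is a Borel set $B$ such that $E\{1(Z_1\in B)\chi(Z_1)\}=E\{p(Z_1)\chi(Z_1)\}$.

Start with $\rho=1/2$, $c=1$ and a set $B$ corresponding to $p_0=1/4+\Phi/2$. Perturb $(u_1,u_2)$ slightly, keeping the target values (A8) fixed. Since $\varphi'(1)\ne0$, some $c$ near 1 gives the required value of $s\varphi(c)$. The required value of $E\{V_1\chi(Z_1)\}$ is then close to its original value. It is attained by
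$$
p(u)=p_0(u)+\theta^{\mathrm T}\chi(u)1(|u|\le1)
$$
for a small $\theta$, because the Gram matrix of $\chi$ on $[-1,1]$, weighted by $\varphi$, is nonsingular and continuous in $(\rho,c)$. This $p$ takes values in $[0,1]$, so it corresponds to a set $B$.

For small perturbations, $E(Z_1V_1)>0$ and $E(V_1)\ne E(V_2)$. Thus both indices are visible, and the two Bernoulli moment generating functions have no common zero. □
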